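# Constant, logarithmic and linear sample bounds for two-stage stochastic integer programs with local rewards and bounded capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard bounds for Sample Average Approximation (SAA) require a number of scenarios that is linear in the number $p$ of first-stage integer variables. We study two-stage programs that maximize a weighted average of bounded-arity rewards from a fixed finite family. Each first-stage variable has a known capacity, which bounds the weight of its terms, and the total capacity is bounded. For every such family, an approximation guarantee can be met to any additive accuracy with a sample size independent of $p$ exactly when the linear relaxation certifies it. Every other guarantee needs $\Omega(\log p)$ scenarios, and $O(\log p)$ suffice whenever the basic semidefinite relaxation certifies it. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this covers every guarantee attainable in polynomial time, even with the distribution known. Our method optimizes a convex surrogate and is not plain SAA. When separable rewards are allowed, near-optimality takes either $O(1)$ or $\Theta(p)$ scenarios. For two-stage Max-3SAT with a second stage of unrestricted size, the sample size changes from constant to logarithmic at ratio $3/4$, and from logarithmic to linear at ratio $7/8$.

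*Keywords:* Sample bounds, Stochastic integer programming, Integrality gaps

## 1. Introduction

This paper concerns two-stage stochastic integer programs

$$F^*=\max_{x\in D^p}\{F(x):=\mathbb E_\xi f(x,\xi)\},\qquad f(x,\xi)=\max_y\sum_t w_t\,\phi_t(x,y). \tag{1}$$

All variables take values in a fixed set $D$ of $m\ge2$ levels. The rewards come from a fixed finite family $\Gamma$ of functions $\phi:D^k\to[0,1]\cap\mathbb Q$ with $1\le k\le q$. We take $\Gamma$ to be closed under identifying arguments.

An *instance* is a finite list of terms $t$, with weights $w_t\ge0$ that sum to one. Each term applies some $\phi_t\in\Gamma$ to a tuple of distinct variables. A *scenario* $\xi$ is an instance on the first-stage variables $x_1,\dots,x_p$ and on second-stage variables $y$ of its own. The numbers of scenarios and of second-stage variables are finite but arbitrary. There are no hard constraints until Section 4.1, where we add budgets. Examples include cut and satisfiability problems, and location problems in which each customer has at most $q$ candidate sites.

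The *load* $d_j(\xi)$ is the total weight of the terms that contain $x_j$, so $\sum_jd_j(\xi)\le q$. If a scenario may put all its weight on any one variable, then even linear rewards need order $p$ samples [6]. We therefore impose a capacity condition throughout.

**Assumption.** There are known capacities $c_j$ such that $d_j(\xi)\le c_j$ in every scenario and $\sum_jc_j\le\Lambda$, where $\Lambda\ge q$.

For example, $\Lambda$ is a constant when every load is $O(1/p)$. The terms of a scenario may be correlated in any way.

### 1.1. Sample bounds

Problem (1) is usually NP-hard even with one scenario. So we fix $\alpha>0$ and $\beta\ge0$, and ask for a decision $\hat x$, computed from $n$ i.i.d. scenarios, such that

$$\mathbb E\,F(\hat x)\ge\alpha F^*-\beta-\delta. \tag{2}$$

We call $(\alpha,\beta)$ the *guarantee*. The case $\beta=0$ is an approximation ratio, and $(1,0)$ is near-optimality. A high-probability version follows from (2) by repeating the method and selecting on a validation sample.

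For $p\ge2$ and $\delta\in(0,1)$, let $n^*$ be the least $n$ for which some method achieves (2) under every distribution satisfying the Assumption. The letter $C$ denotes constants that depend only on $\Gamma,\alpha,\beta$, and $a\lesssim b$ means $a\le Cb$. For $\alpha\le1$, the counting bound for SAA [17] gives

$$n^*\lesssim p/\delta^2. \tag{3}$$

Bugg and Aswani [4] asked why far fewer samples work in capacity- and budget-constrained models. They proved bounds logarithmic in $p$ for single-index objectives under an $\ell_1$ or nuclear norm constraint. For integer programs, they proposed estimating the sample size through a continuous relaxation. We show that relaxations also govern how the best possible sample size depends on $p$.

### 1.2. Contributions and outline

Section 2 reviews the basic linear (LP) and semidefinite (SDP) relaxations. A relaxation certifies a guarantee if the integer optimum of every deterministic instance is at least $\alpha$ times the relaxed optimum, less $\beta$. Section 3 proves the following for every $\Gamma$.

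| Guarantee | Sample size | Result |
|---|---|---|
| Certified by the LP | $n^*\lesssim\Lambda/\delta^2$ | Proposition 3 |
| Certified by the SDP | $n^*\lesssim\Lambda\log p/\delta^6$ | Proposition 5 |
| Not certified by the LP | $n^*\gtrsim\Lambda\log(p/\Lambda)$, for small $\delta$ and large $p/\Lambda$ | Proposition 6 |

The lower bound holds for all methods. The upper bounds come from *efficient* methods: both stages use only convex programs and linear algebra of polynomial size, together with a table determined by $\Gamma,\alpha,\beta,\delta$. Under the complexity assumptions of Corollary 1, no amount of further sampling lets a polynomial-time method pass the SDP guarantee.

Section 4 gives a logarithmic bound for binary programs with a fixed number of budget constraints, which are met approximately. It also shows that near-optimality takes either a constant or a linear sample size when $\Gamma$ contains the level indicators. Section 5 finds the order of $n^*$ in $p$ at every ratio for two-stage Max-3SAT.

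### 1.3. Comparison to other sample bounds

The general bounds for two-stage combinatorial problems in [5,17,25] are polynomial in the problem size. Boosted sampling [12] is dimension-free, but gives particular constant factors for problems with suitable cost shares. Cheng et al. [6] determine the sample complexity of general Lipschitz integer problems, which is linear in $p$ on a box. For continuous convex problems, mirror descent gives logarithmic bounds in $\ell_1$ geometry [18], where unregularized SAA can need order $p$ samples [9].

The single-index bounds of [4] do not cover (1). Proposition 7 of [4] treats general objectives with Euclidean Lipschitz constant $L$ on an $\ell_1$ ball of radius $\lambda$. Its proof gives an entropy of order $(\lambda L/\delta)^2\log p$, which is $p\log p/\delta^2$ for binary variables with loads $1/p$. Its displayed bound places $(\lambda L/\delta)^2$ inside the logarithm, and our Proposition 9 shows that this form cannot hold.

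Several of our tools are borrowed. Raghavendra [22] identified the basic SDP as the limit of polynomial-time approximation under the Unique Games Conjecture, a proof of which has recently been announced [20]. Section 2 adapts the rounding of Raghavendra and Steurer [23], with a minimax step in the spirit of [19]. Proposition 4 is the matrix exponentiated gradient method [27] with the local-norm analysis of [14]. That work and [7] use semidefinite relaxations to predict one constraint at a time, without an integer decision or recourse. Yoshida [28] proved that the LP is the threshold for constant-time query algorithms on bounded-degree instances. Our model differs because one sample reveals a whole instance. Our lower bounds use tables indexed by linear maps, as in [1,16], and the Fourier analysis of [13].

## 2. Relaxations and rounding

Let $\mathrm{opt}(I)$ be the integer optimum of an instance $I$. An LP solution consists of a distribution $\mu_v$ on $D$ for each variable $v$, and a distribution $\mu_t$ on the arguments of each term $t$, whose marginals are the $\mu_v$. Its value is $\mathrm{val}(\mu)=\sum_tw_t\mathbb E_{\mu_t}\phi_t$. The largest value is $\mathrm{lp}(I)$.

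Fix $\chi:D\to\mathbb R^{m-1}$ with mean zero and identity covariance under the uniform distribution. The points $\chi(a)$ are affinely independent, and $\|\chi(a)\|_2^2=m-1$. For a measure $\mu$ on $D^k$, let $M(\mu)$ be the second-moment matrix of the vector $(1,\chi(a_1),\dots,\chi(a_k))$. The uniform distribution has $M=\mathrm{Id}$.

An SDP solution is an LP solution together with a matrix $Y\succeq0$, which has one index $0$ and a block of $m-1$ indices for each variable. We require

$$Y[v]=M(\mu_v),\qquad Y[t]=M(\mu_t),$$

where brackets select the index $0$ and the blocks of the variables involved. The largest value is $\mathrm{sdp}(I)$. Up to a change of basis, this is the relaxation of [22,23]. We have $\mathrm{opt}\le\mathrm{sdp}\le\mathrm{lp}$.

A guarantee is *LP-valid* if $\mathrm{opt}(I)\ge\alpha\,\mathrm{lp}(I)-\beta$ for all instances $I$. It is *SDP-valid* if the same holds with $\mathrm{sdp}(I)$.

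We write $\|\cdot\|_\infty$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the entrywise maximum, spectral, Frobenius and nuclear norms. Our first step is to repair an almost feasible SDP solution.

**Proposition 1.** *Suppose $Y\succeq0$, $Y_{00}=1$, and each term $t$ of $I$ has a distribution $\mu_t$ with $\|Y[t]-M(\mu_t)\|_\infty\le\eta$. Then $\mathrm{sdp}(I)\ge\mathrm{val}(\mu)-C\eta$.*

**Proof.** We may ignore variables that occur in no term. Let $Q$ be the affine map with $Q(\chi(a))=\chi(a)\chi(a)^{\mathsf T}$ for all $a\in D$. Every signed measure of total mass one satisfies $M_{vv}=Q(M_{v0})$. Form $\tilde Y$ by replacing each diagonal block $Y_{vv}$ with $Q(Y_{v0})$. The change is block diagonal with entries at most $C\eta$, so $\|\tilde Y-Y\|\le C\eta$.

For a term $t$, put $E=Y[t]-M(\mu_t)$. Let $\sigma_t$ be the signed measure whose density, with respect to the uniform distribution, is

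$$\sum_l\chi(a_l)^{\mathsf T}E_{l0}+\sum_{l<l'}\chi(a_l)^{\mathsf T}E_{ll'}\chi(a_{l'}).$$

By orthonormality, $\sigma_t$ has mass zero, first moments $E_{l0}$ and cross moments $E_{ll'}$. Hence $M(\mu_t+\sigma_t)=\tilde Y[t]$.

Choose $\theta\lesssim\eta$ that bounds $\|\tilde Y-Y\|$ and the absolute values of all these densities. Then

$$\frac{\tilde Y+\theta\,\mathrm{Id}}{1+\theta},\qquad\frac{\mu_t+\sigma_t+\theta\,\mathrm{unif}}{1+\theta}$$

form an SDP solution. Since rewards are nonnegative, its value is at least $\mathrm{val}(\mu)/(1+\theta)$. □

First-stage variables must be rounded before the terms are known. We call a rounding rule *local* if the level of each variable depends only on data attached to that variable, on a shared random seed, and on a private random seed.

**Proposition 2.** *Let $\eta\in(0,1)$. In each case below there is a local rule such that*

$$\mathbb E\,\phi(\hat x_{v_1},\dots,\hat x_{v_k})\ge\alpha\,\mathbb E_\mu\phi-\beta-C\eta \tag{4}$$

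*for all $\phi\in\Gamma$, all distinct variables $v_1,\dots,v_k$, and all distributions $\mu$ as described.*

*(a) The guarantee is LP-valid, each variable carries a distribution $\mu_v$, and $\mu$ has marginals $\mu_{v_1},\dots,\mu_{v_k}$.*

*(b) The guarantee is SDP-valid, a unit vector $u_0$ is given, and each variable carries a matrix $U_v$ with $m-1$ columns and $\|U_v\|_F^2=m-1$. The Gram matrix of $(u_0,U_{v_1},\dots,U_{v_k})$ is entrywise within $\eta$ of $M(\mu)$.*

**Proof.** Each variable receives a *type*, made of a *sketch* from a finite set and a private uniform color in $\{1,\dots,\lceil1/\eta\rceil\}$. A *pattern* is a reward $\phi$ applied to distinct types. We specify which patterns are *admissible*, and give each of these a target $\psi$.

In case (a), the sketch is the nearest point to $\mu_v$ in a finite $\eta$-net for total variation. Every pattern is admissible, and $\psi$ is the largest mean of $\phi$ over couplings of its sketches.

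In case (b), regard all vectors as finitely supported sequences. Let $G$ have $\kappa=\lceil\eta^{-3}\rceil$ rows of independent $N(0,1/\kappa)$ entries, with its columns drawn when first needed. Define

$$Ju=\big(\langle u_0,u\rangle,\;G(u-\langle u_0,u\rangle u_0)\big)\in\mathbb R^{1+\kappa}.$$

Then $Ju_0$ is the first coordinate vector $e_0$. The inner product $\langle Ju,Ju'\rangle$ has mean $\langle u,u'\rangle$ and variance at most $2\|u\|_2^2\|u'\|_2^2/\kappa$. The sketch of $v$ rounds each column of $JU_v$ to the nearest point of a finite $\eta$-net in the ball of radius $\sqrt m$. A pattern is admissible if the Gram matrix of $e_0$ and its sketches is entrywise within $(2+2\sqrt m)\eta$ of $M(\mu')$ for some distribution $\mu'$. Its target is the largest $\mathbb E_{\mu'}\phi$ among such $\mu'$.

In either case, consider a tuple as in the statement. With probability at least $1-C\eta$, its types form an admissible pattern with $\psi\ge\mathbb E_\mu\phi-q\eta$. Indeed, colors collide with probability at most $q^2\eta$. In (a) we couple each marginal to its sketch, and in (b) we apply Chebyshev's inequality to each inner product.

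Any distribution $\omega$ on admissible patterns is an instance whose variables are the types. Its relaxed optimum is at least $\mathbb E_\omega\psi-C\eta$. This is immediate in (a), and follows from Proposition 1 in (b). By validity, some map $h$ from types to $D$ has value at least $\alpha\mathbb E_\omega\psi-\beta-C\eta$.

The minimax theorem for finite games now gives one random map $h$ whose expected reward on every admissible pattern is at least $\alpha\psi-\beta-C\eta$. Draw $h$ independently of the types and apply it to each variable. Rewards are nonnegative on the exceptional event, so (4) follows. □

## 3. New sample bounds

In proving upper bounds, we discard variables with $c_j=0$.

### 3.1. Dimension-free bounds

**Proposition 3.** *If the guarantee is LP-valid, then an efficient method achieves (2) with $n\lesssim\Lambda/\delta^2$ samples.*

**Proof.** Let $g(\nu,\xi)$ be the LP optimum of scenario $\xi$ with the first-stage marginals fixed at $\nu=(\nu_1,\dots,\nu_p)$. It is concave in $\nu$, and $\max_\nu\mathbb E g(\nu,\xi)\ge F^*$.

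To change $\nu_j$ into $\nu_j'$, apply the kernel of an optimal coupling to that argument of each $\mu_t$. With $\|\nu\|_c^2=\sum_jc_j\|\nu_j\|_2^2$, this gives

$$|g(\nu,\xi)-g(\nu',\xi)|\le\sum_jd_j(\xi)\,\mathrm{TV}(\nu_j,\nu_j')\le\sqrt{mq}\,\|\nu-\nu'\|_c.$$

The domain has diameter at most $\sqrt{2\Lambda}$ in this Euclidean norm. The averaged projected stochastic subgradient method has expected error of order (Lipschitz constant)$\times$(diameter)$/\sqrt n$ [18]. It thus returns $\hat\nu$ with $\mathbb E g(\hat\nu,\xi)\ge F^*-C\sqrt{\Lambda/n}$.

Round $\hat\nu$ by Proposition 2(a). When a new scenario arrives, solve the LP defining $g(\hat\nu,\xi)$ and round its second-stage marginals with the same shared seed. Summing (4) over the terms gives expected reward at least $\alpha g(\hat\nu,\xi)-\beta-C\eta$. Take $\eta$ to be a small multiple of $\delta$. □

### 3.2. Logarithmic bounds

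The SDP requires a matrix version of the learning step.

**Proposition 4.** *Let $\mathcal K$ be a compact convex set of positive semidefinite $N\times N$ matrices. Let $B\succ0$ and $0\preceq W_\xi\preceq B$ be diagonal, with $\operatorname{tr}(BX)=T$ and $\operatorname{tr}(W_\xi X)\le R$ on $\mathcal K$. Suppose*

$$g(X,\xi)=\min_{Z\in\mathcal Z_\xi}\langle Z,W_\xi^{1/2}XW_\xi^{1/2}\rangle, \tag{5}$$

*where $\mathcal Z_\xi$ is a compact set of symmetric matrices with $\|Z\|\le K$. From $n\ge T\log N/R$ samples we can compute $\hat X\in\mathcal K$ with*

$$\mathbb E\,g(\hat X,\xi)\ge\max_{X\in\mathcal K}\mathbb E\,g(X,\xi)-2K\sqrt{RT\log N/n}.$$

**Proof.** Substitute $\rho=B^{1/2}XB^{1/2}/T$, which ranges over a convex set $\mathcal P$ of trace-one matrices. Let $H(\rho\|\rho')=\operatorname{tr}\rho(\log\rho-\log\rho')$. Suppose first that $\mathcal P$ contains a positive definite matrix.

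Start at the point $\rho_1\in\mathcal P$ of maximum entropy, so that $H(\rho\|\rho_1)\le\log N$ on $\mathcal P$. Given $\rho_i$ and sample $\xi_i$, let $Z_i$ attain (5). Put $E_i=W_{\xi_i}^{1/2}B^{-1/2}$ and $S_i=TE_iZ_iE_i$, and update

$$\rho_{i+1}=\arg\max_{\rho\in\mathcal P}\{\gamma\langle S_i,\rho\rangle-H(\rho\|\rho_i)\}.$$

All iterates are positive definite. We have $g(X,\xi_i)\le\langle S_i,\rho\rangle$, with equality at $\rho_i$. Since $\|E_i\|\le1$,

$$\|S_i\|\le TK,\qquad\operatorname{tr}(\rho_iS_i^2)\le T^2K^2\operatorname{tr}(\rho_iE_i^2)\le TK^2R.$$

Take $\gamma=\sqrt{\log N/(nTK^2R)}$, so that $\gamma\|S_i\|\le1$. We use in turn the optimality of $\rho_{i+1}$, the Gibbs variational principle, the Golden–Thompson inequality, and $e^s\le1+s+s^2$ for $|s|\le1$:

$$\begin{aligned}
\gamma\langle S_i,\rho\rangle-H(\rho\|\rho_i)+H(\rho\|\rho_{i+1})
&\le\gamma\langle S_i,\rho_{i+1}\rangle-H(\rho_{i+1}\|\rho_i)\\
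&\le\log\operatorname{tr}\exp(\log\rho_i+\gamma S_i)\\
&\le\log\operatorname{tr}(\rho_ie^{\gamma S_i})\\
&\le\gamma\langle S_i,\rho_i\rangle+\gamma^2TK^2R.
\end{aligned}$$

Summing gives $\frac1n\sum_i\langle S_i,\rho-\rho_i\rangle\le2K\sqrt{RT\log N/n}$. Let $\hat X$ correspond to the average of $\rho_1,\dots,\rho_n$. The claim follows because $\rho_i$ is independent of $\xi_i$ and $g$ is concave.

For general $\mathcal P$, work on the span of the ranges of its members. Compressing $S_i$ to this subspace preserves $\langle S_i,\rho\rangle$, and increases neither $\|S_i\|$ nor $\operatorname{tr}(\rho_iS_i^2)$. □

We now come to the main upper bound. Each scenario will choose its own SDP solution and pay a nuclear norm penalty for disagreeing with a common first-stage matrix. The penalty makes Proposition 4 applicable, and it also pays for the terms that the disagreement spoils in rounding.

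**Proposition 5.** *If the guarantee is SDP-valid, then an efficient method achieves (2) with $n\lesssim\Lambda\log p/\delta^6$ samples.*

**Proof.** Let $\eta$ be a small multiple of $\delta$, and put $K=4m/\eta^2$.

*Step 1: the surrogate.* Let $\mathcal K$ consist of the matrices $X\succeq0$, indexed by $0$ and the first-stage blocks, for which each $X[j]$ is the moment matrix of a distribution on $D$. Let $B$ and $W_\xi$ be diagonal, with entry $1$ at index $0$, and with entries $c_j$ and $d_j(\xi)$, respectively, on block $j$. On $\mathcal K$,

$$\operatorname{tr}(BX)=1+(m-1)\sum_jc_j\le m\Lambda,\qquad\operatorname{tr}(W_\xi X)\le mq.$$

Define

$$g(X,\xi)=\max_{(Y,\mu)}\Big\{\mathrm{val}(\mu)-K\big\|W_\xi^{1/2}(X-Y^{(1)})W_\xi^{1/2}\big\|_*\Big\}. \tag{6}$$

Here $(Y,\mu)$ ranges over the SDP solutions of scenario $\xi$, and $Y^{(1)}\in\mathcal K$ is the first-stage part of $Y$. If $X$ is the moment matrix of an integer point $x$, then $g(X,\xi)\ge f(x,\xi)$.

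By duality of the nuclear and spectral norms, and the minimax theorem,

$$g(X,\xi)=\min_{\|Z\|\le K}\big\{\langle Z,W_\xi^{1/2}XW_\xi^{1/2}\rangle+s_\xi(Z)\big\},$$

where $Z$ is symmetric and

$$s_\xi(Z)=\max_{(Y,\mu)}\big\{\mathrm{val}(\mu)-\langle Z,W_\xi^{1/2}Y^{(1)}W_\xi^{1/2}\rangle\big\}.$$

The function $s_\xi$ is continuous and bounded in absolute value by $1+Kmq$. Since $X_{00}=1$, we can absorb it into $Z_{00}$. Thus $g$ has the form (5) with norm bound $CK$. For $n$ a large enough multiple of $\Lambda\log p/\eta^6$, Proposition 4 gives

$$\mathbb E\,g(\hat X,\xi)\ge F^*-\eta. \tag{7}$$

*Step 2: the decisions.* Factor $\hat X=U^{\mathsf T}U$ with $U=(u_0,U_1,\dots,U_p)$. Obtain $\hat x$ by applying Proposition 2(b).

For a new scenario $\xi$, let $(Y,\mu)$ attain (6) at $\hat X$. Put

$$A=W_\xi^{1/2}\hat XW_\xi^{1/2},\qquad A'=W_\xi^{1/2}Y^{(1)}W_\xi^{1/2},\qquad\Delta=\|A-A'\|_*.$$

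Factor $Y=V^{\mathsf T}V$, and let $V^{(1)}=(v_0,V_1,\dots,V_p)$ be the first-stage columns. Polar decomposition gives $UW_\xi^{1/2}=OA^{1/2}$ and $V^{(1)}W_\xi^{1/2}=O'A'^{1/2}$, with isometries $O,O'$ into a common finite-dimensional space. Rotate all of $V$ so that $O'=O$. The Powers–Størmer inequality [21] states that $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ for positive semidefinite $A,A'$. Therefore

$$\|u_0-v_0\|_2^2+\sum_jd_j(\xi)\|U_j-V_j\|_F^2\le\Delta. \tag{8}$$

Attach to each second-stage variable its block of $V$. Round it by the same local rule, with the same $u_0$ and the same shared seed. None of the attached vectors depends on the seeds.

*Step 3: the reward.* Let $\epsilon_t$ be the entrywise distance between $M(\mu_t)$ and the Gram matrix of $u_0$ and the blocks attached to term $t$. The columns of $V$ realize $M(\mu_t)$ exactly, and all columns have norm at most $\sqrt m$. Hence

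$$\epsilon_t^2\le4m\Big(\|u_0-v_0\|_2^2+\sum_{j:\,x_j\text{ occurs in }t}\|U_j-V_j\|_F^2\Big).$$

By (8), $\sum_tw_t\epsilon_t^2\le4m\Delta$. So the terms with $\epsilon_t>\eta$ have total weight at most $K\Delta$.

On each of these terms, the reward falls short of the right side of (4) by at most $\alpha$. On all other terms, (4) holds. Given $\hat X$ and $\xi$, the expected reward is thus at least

$$\alpha\big(\mathrm{val}(\mu)-K\Delta\big)-\beta-C\eta=\alpha\,g(\hat X,\xi)-\beta-C\eta. \tag{9}$$

Optimal recourse does at least as well. Combining (7) and (9) proves (2). □

### 3.3. A matching lower bound

We next turn any LP gap instance into a stochastic program that attains almost the LP value, but only at decisions that depend on a hidden vector.

**Proposition 6.** *Suppose the guarantee is not LP-valid. There are constants $\delta_0,C>0$ such that $n^*\ge C^{-1}\Lambda\log(p/\Lambda)$ whenever $\delta\le\delta_0$ and $p\ge C\Lambda$. This holds even without second-stage variables.*

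**Proof.** Choose an instance $I$, with variable set $\mathcal V$, and $\epsilon\in(0,1)$ such that

$$\mathrm{opt}(I)+3\epsilon<\alpha(\mathrm{lp}(I)-\epsilon)-\beta. \tag{10}$$

Set $\delta_0=\epsilon$.

*Step 1: realizing the LP solution by linear maps.* Take an optimal LP solution whose probabilities are all multiples of $1/L$, for some integer $L$. For each $v$, choose $\ell_v:\{1,\dots,L\}\to D$ that sends the uniform distribution to $\mu_v$.

For a term $t$ on $(v_1,\dots,v_k)$, list $L$ tuples whose empirical distribution is $\mu_t$. Their $l$th coordinates are a rearrangement of the values of $\ell_{v_l}$. So there are permutations $\pi_{t,l}$ such that $(\ell_{v_l}(\pi_{t,l}i))_{l\le k}$ has law $\mu_t$ for uniform $i$.

Let $\mathcal G=(\mathbb F_2^r)^L$, where $L^22^{-r}\le\epsilon$. A permutation $\pi$ acts linearly on $\mathcal G$ by moving block $i$ to position $\pi i$. Let $\mathrm{top}(a)$ be the first position of a lexicographically largest block of $a\in\mathcal G$. A uniform $a$ has distinct blocks with probability at least $1-\epsilon$. Conditional on this event, $\mathrm{top}(a)$ is uniform and $\mathrm{top}(\pi a)=\pi\,\mathrm{top}(a)$.

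*Step 2: the program.* Fix $s$ with $q\sqrt{m2^{-s}}\le\epsilon$, and let $N\ge2s+2$. Let $\mathcal H$ be the space of linear maps $\mathbb F_2^N\to\mathcal G$. The first-stage variables are indexed by $\mathcal V\times\mathcal H$.

A hidden vector $z$ is drawn once, uniformly from $\mathbb F_2^N\setminus\{0\}$. A scenario is determined by a uniformly random $s\times N$ matrix $A$ with $Az=0$. Let $\mathcal H_A$ consist of the maps $PA$, with $P:\mathbb F_2^s\to\mathcal G$ linear. The terms and weights of the scenario are given by the following experiment. Draw $t$ with probability $w_t$, a uniform $h\in\mathcal H$, and independent uniform $e_1,\dots,e_k\in\mathcal H_A$. Apply $\phi_t$ to the variables

$$(v_1,\pi_{t,1}h+e_1),\ \dots,\ (v_k,\pi_{t,k}h+e_k).$$

Each $\pi_{t,l}h+e_l$ is uniform on $\mathcal H$. So the loads depend on neither $A$ nor $z$, and they sum to at most $q$.

Consider the decision $x(v,h)=\ell_v(\mathrm{top}(hz))$. We have $e_lz=0$, and $hz$ is uniform on $\mathcal G$. By Step 1, this decision earns at least $\mathrm{lp}(I)-\epsilon$ in every scenario.

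Now take $b=\lfloor\Lambda/q\rfloor$ disjoint copies with independent hidden vectors. Each scenario uses one uniformly chosen copy. The Assumption holds, and $F^*\ge\mathrm{lp}(I)-\epsilon$. Choose the largest $N$ with $b|\mathcal V||\mathcal G|^N\le p$, and pad with unused variables. For large $p/\Lambda$, we have $N\ge2s+2$ and $N\gtrsim\log(p/\Lambda)$.

*Step 3: few samples do not help.* Suppose $n\le\epsilon bN/(2s)$, and let the method see the copy and the matrix of each sample. By Markov's inequality, with probability at least $1-\epsilon$ the copy used by a new scenario was sampled at most $N/(2s)$ times.

Condition on such a copy, on the samples, and on the output $\hat x$. The hidden vector of this copy is uniform on the nonzero vectors in the common kernel of its sampled matrices. There are at least $2^{N/2}-1$ such vectors. For the new matrix $A$ and any fixed $u\ne0$, it follows that

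$$\mathbb P(Au=0)\le2^{-s}+\mathbb P(z=u)\le2^{1-s}. \tag{11}$$

Let $\nu_v$ be the law of $\hat x(v,h)$ for uniform $h$. Let $\nu_v^A(h)$ be the law of $\hat x(v,h+e)$ for uniform $e\in\mathcal H_A$.

The characters of $\mathcal H$ are $h\mapsto(-1)^{\operatorname{tr}(hS)}$, for matrices $S$ with $N$ rows. Averaging over $\mathcal H_A$ preserves this character if $AS=0$ and annihilates it otherwise. For $S\ne0$, apply (11) to a nonzero column of $S$. Parseval's identity for the indicators $\mathbf 1\{\hat x(v,\cdot)=a\}$, summed over $a\in D$, gives

$$\mathbb E_{A,h}\|\nu_v^A(h)-\nu_v\|_2^2\le2^{1-s}.$$

Hence $\mathbb E_{A,h}\mathrm{TV}(\nu_v^A(h),\nu_v)\le\sqrt{m2^{-s}}\le\epsilon/q$.

Given $A$, $t$ and $h$, the arguments of the random term are independent, with laws $\nu^A_{v_l}(\pi_{t,l}h)$. Replacing these laws by $\nu_{v_l}$ changes the expected reward by at most $\epsilon$. The result is the mean value of a random assignment to $I$, which is at most $\mathrm{opt}(I)$.

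Including the exceptional event, $\mathbb EF(\hat x)\le\mathrm{opt}(I)+2\epsilon$. By (10), inequality (2) fails for some choice of the hidden vectors. □

**Corollary 1.** *The following hold for every family $\Gamma$.*

*(a) For fixed $\Lambda$, the sample size $n^*$ is bounded in $p$ for every $\delta$ if and only if the guarantee is LP-valid.*

*(b) If the guarantee is SDP-valid but not LP-valid, then $n^*=\Theta(\Lambda\log p)$ as $p\to\infty$, for each small fixed $\delta$ and $\Lambda\le\sqrt p$.*

*(c) Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If the guarantee is not SDP-valid, then for small $\delta$ no polynomial-time method achieves (2), even when it knows the distribution.*

**Proof.** Parts (a) and (b) follow from Propositions 3, 5 and 6.

For (c), choose $I$ with $\mathrm{opt}(I)<\alpha\,\mathrm{sdp}(I)-\beta$. Under the conjecture, Raghavendra's theorem [22] states that for every $\epsilon>0$ it is NP-hard to distinguish instances with optimum at least $\mathrm{sdp}(I)-\epsilon$ from instances with optimum at most $\mathrm{opt}(I)+\epsilon$. Any instance is a one-scenario program with no recourse and $\Lambda=q$. For small $\epsilon$ and $\delta$, repeated runs of a method achieving (2) would distinguish the two cases. □

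## 4. Bounds for problems

### 4.1. Budget constraints

Let $D=\{-1,1\}$ and $\chi(a)=a$. We add $r$ constraints $b_i^{\mathsf T}x\le\lambda_i$, scaled so that $\|b_i\|_1=1$. We assume that they have an integer solution, and in this subsection $F^*$ is the constrained optimum.

We use the *threshold rule* of Raghavendra and Tan [24]. Write a unit vector as $u=\tau u_0+u^\perp$, with $u^\perp$ orthogonal to $u_0$. Given a shared standard Gaussian vector $\zeta$, the rule returns $1$ exactly when

$$\langle\zeta,u^\perp\rangle\le\|u^\perp\|_2\,\Phi^{-1}\big((1+\tau)/2\big),$$

where $\Phi$ is the normal distribution function. If $|\tau|=1$, it returns $\tau$. The output always has mean $\tau$.

We say that the rule *attains* $(\alpha,\beta)$ if, for all $\phi\in\Gamma$ and $\mu$, it earns at least $\alpha\mathbb E_\mu\phi-\beta$ on vectors with Gram matrix $M(\mu)$. It attains $(0.85,0)$ for cuts and $(0.92,0)$ for clauses with two literals [24].

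**Proposition 7.** *Suppose the threshold rule attains $(\alpha,\beta)$. With $n\le C_{\delta,r}\,\Lambda\log p$ samples, an efficient method achieves (2) and $\mathbb E(b_i^{\mathsf T}\hat x-\lambda_i)_+\le\delta$ for each $i$. The constant $C_{\delta,r}$ is independent of $p$ and $\Lambda$.*

**Proof.** The joint law of the outputs is a continuous function of the Gram matrix. To see this, take convergent realizations of the vectors. An output converges almost surely if its limiting $|\tau|$ is below one, and in probability otherwise.

Compactness has two consequences. First, there is $\eta>0$ such that (4) holds in case (b) with $\delta/2$ in place of $C\eta$. Define $g$ by (6) with this $\eta$, so that (9) holds with the same replacement. Second, since orthogonal components give independent outputs, there is $C_\delta$ with

$$|\mathrm{Cov}(\hat x_j,\hat x_{j'})|\le\delta^2/2+C_\delta\langle u_j^\perp,u_{j'}^\perp\rangle^2. \tag{12}$$

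We control the last term by the conditioning method of [2,24], which we build into the learning problem. Put $k=\lceil2r^2C_\delta/\delta^2\rceil$ and $\pi_j=\frac1r\sum_i|b_{ij}|$. An index $\omega$ consists of a length $l<k$, coordinates $j_1,\dots,j_l$, and signs for these coordinates. Let $\mathbf 1_\omega(x)$ indicate that $x$ has these signs.

Consider linear functionals $\tilde{\mathbb E}$, on polynomials of degree at most $2k+2$ on the cube, that satisfy

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}P^2\ge0\quad(\deg P\le k+1),\qquad\tilde{\mathbb E}\big[\mathbf 1_\omega(\lambda_i-b_i^{\mathsf T}x)\big]\ge0.$$

Each is the expectation of a probability distribution on any $k+1$ coordinates. Associate with it the block diagonal matrix with blocks

$$X_\omega=\frac{\pi_{j_1}\cdots\pi_{j_l}}k\;\tilde{\mathbb E}\big[\mathbf 1_\omega\,(1,x)(1,x)^{\mathsf T}\big].$$

Each block is positive semidefinite with a constant diagonal $\theta_\omega$, and $\sum_\omega\theta_\omega=1$. These matrices form a compact convex set, and the logarithm of their size is $O(k\log p)$.

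Apply Proposition 4 to this set, with $B$ and $W_\xi$ repeated on every block and a separate $Z$ for each block. The values of $T$ and $R$ are as before. The objective is $\sum_\omega\theta_\omega\,g(X_\omega/\theta_\omega,\xi)$, with zero blocks omitted. Evaluation at an optimal feasible point gives it an expected value of at least $F^*$. So $C_{\delta,r}\Lambda\log p$ samples give a solution with expected objective at least $F^*-\delta/(2\alpha)$.

Draw $\omega$ with probability $\theta_\omega$, and round $X_\omega/\theta_\omega$ as in Proposition 5, using the threshold rule. Then (9) gives (2).

Given $\omega$, the mean of $\hat x$ satisfies every budget. Also, $\langle u_j^\perp,u_{j'}^\perp\rangle$ is the covariance $\mathrm{Cov}_\omega(x_j,x_{j'})$ under $\tilde{\mathbb E}$ conditioned on $\mathbf 1_\omega=1$. Conditioning further on the sign $x_{j'}$ lowers the expected variance of $x_j$ by at least $\mathrm{Cov}_\omega(x_j,x_{j'})^2$. Variances lie in $[0,1]$, so telescoping over $l=0,\dots,k-1$ gives

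$$\mathbb E_\omega\sum_{j,j'}\pi_j\pi_{j'}\mathrm{Cov}_\omega(x_j,x_{j'})^2\le1/k.$$

Since $|b_{ij}|\le r\pi_j$, inequality (12) yields $\mathbb E_\omega\mathrm{Var}(b_i^{\mathsf T}\hat x\mid\omega)\le\delta^2$. The bound on the violation follows by the Cauchy–Schwarz inequality. □

In particular, for fixed $\Lambda$ and $\delta$, two-stage maximum cut with a balanced first stage has a $0.85$-approximation from $O(\log p)$ scenarios, up to error $\delta$ in value and balance.

### 4.2. Near-optimal solutions

We now show that the approximation factor in Proposition 5 cannot in general be removed. The hard instances hide a codeword. For $x,x'\in\mathbb F_2^p$, write $\mathrm{cor}(x,x')=\frac1p\sum_j(-1)^{x_j+x_j'}$.

**Proposition 8.** *Let $\gamma\in(0,1)$ and $N=\lfloor\gamma^4p/8\rfloor$. There are $a_1,\dots,a_p\in\mathbb F_2^N$ whose codewords $x^u=(\langle a_j,u\rangle)_{j\le p}$ have the following property.*

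*Let $z\in\mathbb F_2^N$ and the $s\times N$ matrices $A,A_1,\dots,A_n$ be independent and uniform, with $(n+1)s\le N$. Let $\hat x$ be computed from the pairs $(A_i,A_iz)$. Then, with probability at least $1-2^{2-s}/\gamma^2$,*

$$\max_{u:\,Au=Az}\mathrm{cor}(\hat x,x^u)\le\gamma.$$

**Proof.** Choose the $a_j$ at random. By Hoeffding's inequality and a union bound over nonzero differences, some choice makes all correlations between distinct codewords at most $\gamma^2/2$.

Suppose $L\ge1$ codewords have correlation above $\gamma$ with $\hat x$. The Cauchy–Schwarz inequality, applied to the sum of their sign vectors, gives $L^2\gamma^2\le L+L^2\gamma^2/2$. Hence $L\le2/\gamma^2$.

Given the samples and $\hat x$, the vector $z$ is uniform on an affine space with at least $2^s$ points. For each of the $L$ candidates $u$, we therefore have $\mathbb P(Au=Az)\le2^{-s}+\mathbb P(z=u)\le2^{1-s}$. A union bound finishes the proof. □

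**Proposition 9.** *Suppose $\Gamma$ contains the indicator function of each level. Let $(\alpha,\beta)=(1,0)$ and fix $\Lambda$. If $\mathrm{lp}(I)=\mathrm{opt}(I)$ for all instances, then $n^*\lesssim\Lambda/\delta^2$. Otherwise $n^*=\Theta(p)$ for each small fixed $\delta$, even for scenarios of size polynomial in $p$.*

**Proof.** The upper bounds are Proposition 3 and (3). Suppose that the LP is not exact.

We first express clauses by instances over $\Gamma$. A family is a *core* if each level appears in every optimal solution of some instance, and the indicators make $\Gamma$ a core. For a core whose LP is not exact, Thapper and Živný [26, Theorem 6 and Lemma 1] give two levels, which we name $0$ and $1$, and functions $h_1,h_2$ with

$$\arg\max h_1=\{0,1\},\qquad h_2(0,1)=h_2(1,0)>h_2(0,0)=h_2(1,1).$$

Each function arises from an instance by fixing some arguments to constants and maximizing over auxiliary variables. We can impose the constants by heavily weighted indicators.

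Call a relation *definable* if it is a projection of the set of optimal solutions of an instance. Heavily weighted copies of $h_1$ restrict variables to $\{0,1\}$. Then $h_2$ defines $\ne$, and a triangle of copies of $h_2$ defines the relation NAE, meaning "not all equal". Adding instances defines any satisfiable conjunction. The clause $v_1\vee v_2\vee v_3$ is a projection of

$$\mathrm{NAE}(v_1,v_2,y)\ \wedge\ (y\ne y')\ \wedge\ \mathrm{NAE}(y',v_3,0).$$

So each clause with at most three literals is defined by a fixed instance, its *gadget*. Every nonoptimal assignment to a gadget loses at least a positive constant.

We also use the existence of proofs of proximity [3,8]. There is $\epsilon_0>0$ such that every Boolean circuit with input $x'$ has a 3-CNF formula $\Psi(x',y)$, of size polynomial in the circuit size, with two properties. Each accepted input extends to a satisfying assignment. If $x'$ differs from every accepted input in at least a fraction $1/8$ of its positions, then every $y$ violates at least a fraction $\epsilon_0$ of the clauses.

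Apply Proposition 8 with $\gamma=1/2$ and $s=5$. A scenario is determined by $(A,Az)$. Let $\Psi(x',y)$ be the formula for membership in the affine space $\{x^u:Au=Az\}$, where $x'$ and $y$ are second-stage variables. Spread half the weight evenly over the clauses of $\Psi$, and half over the $2p$ clauses that express $x_j=x_j'$. Replace each clause by its gadget, with auxiliary variables in the second stage. Each first-stage load is at most $1/(2p)$.

At $x=x^z$, all gadgets can be solved optimally in every scenario. Now suppose $\hat x$ uses $n\le N/5-1$ samples, and read all levels other than $1$ as $0$. With probability at least $1/2$, it differs from every point of the new affine space in at least $p/4$ positions.

On this event, any $x'$ differs in at least $p/8$ positions either from $\hat x$ or from every point of the affine space. In both cases, clauses of constant total weight are violated and their gadgets are nonoptimal. Thus $\mathbb E[F^*-F(\hat x)]$ is bounded below by a positive constant for some $z$. □

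By [26], deterministic optimization over $\Gamma$ is NP-hard whenever the LP is not exact. So if $\mathrm P\ne\mathrm{NP}$, a family containing the level indicators has a sublinear sample bound for near-optimality exactly when its deterministic problem is solvable in polynomial time.

## 5. A worked example

In two-stage Max-3SAT, the rewards are clauses with at most three literals. Some truth values are fixed in advance, and the rest are chosen after a weighted formula is revealed. All three orders of growth occur for this problem.

**Proposition 10.** *Consider two-stage Max-3SAT with a second stage of unrestricted size. Fix $\Lambda\ge3$, $\alpha\in(0,1]$ and $\beta=0$. For each sufficiently small fixed $\delta$,*

$$n^*=\begin{cases}O(1),&\alpha\le3/4,\\ \Theta(\log p),&3/4<\alpha\le7/8,\\ \Theta(p),&7/8<\alpha\le1.\end{cases}$$

**Proof.** Every instance has $\mathrm{opt}\ge\frac34\mathrm{lp}$ [10] and $\mathrm{opt}\ge\frac78\mathrm{sdp}$ [15,29]. The four two-literal clauses on two variables have $\mathrm{lp}=1$ and $\mathrm{opt}=3/4$. Corollary 1 gives the first two cases, and (3) gives the upper bound in the third.

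For the remaining lower bound, use the code of Proposition 8. A scenario is determined by $(A,b)$ with $b=Az$. It has one second-stage variable for each coset of the row space of $A$ in $\mathbb F_2^N$. These variables define literals $y(v)$, for all $v\in\mathbb F_2^N$, through

$$y(v+A^{\mathsf T}\lambda)=y(v)+\langle\lambda,b\rangle,\qquad\lambda\in\mathbb F_2^s. \tag{13}$$

This is consistent because $A^{\mathsf T}\lambda=0$ implies $\langle\lambda,b\rangle=0$.

Give equal weight to the equations $x_j+y(v)+y(v+a_j)=0$, over all $j$ and $v$, and write each as four clauses. All four hold when the equation does, and exactly three hold otherwise. Each first-stage load is $1/p$.

Let $\hat y(u)$ be the Fourier coefficients of $(-1)^{y(\cdot)}$. By (13), they vanish unless $Au=b$. The satisfied weight is

$$\frac78+\frac18\,\mathbb E_{j,v}(-1)^{x_j+y(v)+y(v+a_j)}=\frac78+\frac18\sum_u\hat y(u)^2\,\mathrm{cor}(x,x^u).$$

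The squared coefficients sum to one, and $y(v)=\langle v,u\rangle$ is available whenever $Au=b$. Hence

$$f(x,\xi)=\frac78+\frac18\max_{u:\,Au=b}\mathrm{cor}(x,x^u).$$

In particular $F^*=F(x^z)=1$. With $n\le N/s-1$ samples, Proposition 8 gives

$$\mathbb EF(\hat x)\le\frac78+\frac18\Big(\gamma+\frac{2^{2-s}}{\gamma^2}\Big)$$

on average over $z$. If $\delta<\alpha-7/8$, we can choose $\gamma$ and then $s$ so that this is below $\alpha-\delta$. Since $N/s$ is of order $p$, the proof is complete. □

The last construction uses exponentially many second-stage variables. For scenarios of polynomial size, the construction of Proposition 9 gives a linear lower bound only at ratios close to one. For a general family $\Gamma$, we have not determined how far beyond the SDP guarantee a method with unlimited computation can go on $O(\log p)$ scenarios.

## References

[1] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer, Making the long code shorter, SIAM J. Comput. 44 (2015).

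[2] B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, in: FOCS, 2011.

[3] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan, Robust PCPs of proximity, shorter PCPs, and applications to coding, SIAM J. Comput. 36 (2006).

[4] C. Bugg, A. Aswani, Logarithmic sample bounds for Sample Average Approximation with capacity- or budget-constraints, Oper. Res. Lett. 49 (2021) 231–238.

[5] M. Charikar, C. Chekuri, M. Pál, Sampling bounds for stochastic optimization, in: APPROX-RANDOM, 2005.

[6] H. Cheng, Y. Zheng, M. Molinaro, A. Basu, Sample complexity of stochastic optimization with integer variables, 2026, arXiv:2605.07239.

[7] P. Christiano, Online local learning via semidefinite programming, in: STOC, 2014.

[8] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007).

[9] V. Feldman, Generalization of ERM in stochastic convex optimization: The dimension strikes back, in: NeurIPS, 2016.

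[10] M.X. Goemans, D.P. Williamson, New 3/4-approximation algorithms for the maximum satisfiability problem, SIAM J. Discrete Math. 7 (1994).

[11] M.X. Goemans, D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995).

[12] A. Gupta, M. Pál, R. Ravi, A. Sinha, Boosted sampling: Approximation algorithms for stochastic optimization, in: STOC, 2004.

[13] J. Håstad, Some optimal inapproximability results, J. ACM 48 (2001).

[14] E. Hazan, S. Kale, S. Shalev-Shwartz, Near-optimal algorithms for online matrix prediction, in: COLT, 2012.

[15] H. Karloff, U. Zwick, A 7/8-approximation algorithm for MAX 3SAT?, in: FOCS, 1997.

[16] S. Khot, D. Minzer, M. Safra, On independent sets, 2-to-2 games, and Grassmann graphs, in: STOC, 2017.

[17] A.J. Kleywegt, A. Shapiro, T. Homem-de-Mello, The sample average approximation method for stochastic discrete optimization, SIAM J. Optim. 12 (2002) 479–502.

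[18] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. 19 (2009).

[19] R. O'Donnell, Y. Wu, An optimal SDP algorithm for Max-Cut, and equally optimal long code tests, in: STOC, 2008.

[20] OpenAI, The Unique Games Theorem, preprint, 2026, github.com/openai/math.

[21] R.T. Powers, E. Størmer, Free states of the canonical anticommutation relations, Comm. Math. Phys. 16 (1970).

[22] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in: STOC, 2008.

[23] P. Raghavendra, D. Steurer, How to round any CSP, in: FOCS, 2009.

[24] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: SODA, 2012.

[25] D.B. Shmoys, C. Swamy, An approximation scheme for stochastic linear programming and its application to stochastic integer programs, J. ACM 53 (2006).

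[26] J. Thapper, S. Živný, The complexity of finite-valued CSPs, J. ACM 63 (2016). Numbering as in arXiv:1210.2987.

[27] K. Tsuda, G. Rätsch, M.K. Warmuth, Matrix exponentiated gradient updates for on-line learning and Bregman projection, J. Mach. Learn. Res. 6 (2005).

[28] Y. Yoshida, Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP, in: STOC, 2011.

[29] U. Zwick, Computer assisted proof of optimal approximability results, in: SODA, 2002.
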